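# ON-LINE PERCEPTRON LEARNING WITH A DECREASING MARGIN: OPTIMAL CAPACITY AND LEARNING TIME FOR GAUSSIAN INPUTS AND LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples a simple perceptron can fit without error when the learner cannot store them. The inputs are $N$-dimensional Gaussian vectors, the labels come from a teacher or are random, and $O(N)$ examples are read $p$ times in a fixed order. For fixed $p$ and a memory between $CN\log N$ and $N^{2-\delta}$ bits, the capacity is

$$(1+o(1))\,\frac{N\log^{(p+1)}N}{2\log^{(p)}N},$$

where $\log^{(p)}$ is the $p$-fold logarithm. For one pass, this exceeds the Hebbian capacity by a factor $\log\log N$. We also determine the learning time for $\alpha N$ examples, with any fixed $\alpha$ for a noise-free teacher and with $\alpha<2$ for random labels. For a memory between $CN\log N$ and $N^2/\log N$ bits, success with probability $0.99$ takes $\log^*N+O(1)$ passes. Both optima are attained by a perceptron rule that corrects each example up to a margin and lowers that margin on a predetermined schedule.

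**Keywords:** On-line learning, Margin, Simple perceptron, Storage capacity, Learning time, Memory

**Symbols**

| | |
|---|---|
| $N,\ n,\ p$ | Input dimension, number of examples, number of passes |
| $S$ | Memory in bits |
| $B,\ J$ | Weight vectors of teacher and student |
| $z_m=y_mx_m$ | Input multiplied by its label |
| $\kappa$ | Margin used by the learning rule |
| $H(t)$ | Probability that a standard Gaussian exceeds $t$ |
| $\log^{(p)}N$ | $p$-fold natural logarithm, with $\log^{(0)}N=N$ |
| $\log^*N$ | Least $l$ with $\log^{(l)}N\le1$ |
| $\Pi_E$ | Orthogonal projection onto the subspace $E$ |

## 1 Introduction

A margin protects a learned example against later changes of the weights. Hara and Okada [1] studied on-line perceptron learning with Gardner's margin [2]. They found that it interpolates between perceptron and Hebbian learning, and that it can generalize better than both for a limited time. They then asked whether controlling the margin during learning gives a lasting advantage. The controls that they tried gave only a small one.

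We ask the same question for the task that Gardner's margin was introduced for, which is to classify every training example correctly. For random labels, Hebbian learning does this in one pass for about $N/(2\log N)$ examples [3, 4]. Off-line learning does it for $2N$ examples [2, 5]. An on-line learner, which does not keep its examples, lies between these two cases. We want to know how much it can fit in a given number of passes, and how many passes it needs to approach Gardner's capacity.

Earlier results leave a wide gap. Below capacity, the perceptron convergence theorem [6] allows $O(N)$ corrections, and therefore $O(N)$ passes. Dagan, Kur and Shamir [7] proved that one pass needs $\Omega(N^2)$ bits to separate $\Theta(N)$ examples from a specially constructed distribution. Theirs is the closest lower bound that we know. Related bounds concern regression from fresh Gaussian samples [8, 9]. Jo and Lee [10] found the exact on-line threshold of the binary perceptron in a different model, where the coordinates arrive one at a time.

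We answer both questions for $O(N)$ Gaussian examples read in a fixed order. With a fixed number $p$ of passes and at most $N^{2-\delta}$ bits, the optimal capacity is asymptotically $N\log^{(p+1)}N/(2\log^{(p)}N)$. With at most $N^2/\log N$ bits, a load proportional to $N$ and below capacity takes $\log^*N+O(1)$ passes. The lower bounds allow unlimited computation. The upper bounds need only one weight vector and a decreasing margin. For this task, margin control is therefore optimal among all such learners.

The iterated logarithms have a simple origin. Suppose that a fraction $\varepsilon$ of the examples is corrected in one pass. These corrections disturb the other examples by a nearly Gaussian noise of variance about $\varepsilon$. If the margin is now lowered slightly, only a fraction $e^{-c/\varepsilon}$ needs correction in the next pass. We show that a learner with limited memory cannot avoid this noise.

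Section 2 describes the model, and Section 3 gives the learning equation and its basic inequalities. Section 4 states the results. Section 5 constructs the margin schedules, and Section 6 proves that no learner does better. The longer derivations are in the appendices.

## 2 THEORY OF ON-LINE LEARNING

### 2.1 Simple perceptron

The inputs $x_1,\dots,x_n$ are independent standard Gaussian vectors in $\mathbb R^N$. The teacher $B$ is an independent, uniformly random unit vector. The label $y_m$ is $\operatorname{sgn}(B\cdot x_m)$, reversed independently with probability $\lambda\in[0,1/2]$. The value $\lambda=0$ gives the teacher of [1], and $\lambda=1/2$ gives random labels.

Put $z_m=y_mx_m$, and let $Z$ be the matrix with rows $z_m$. Given $B$, the examples are independent. For any fixed subspace $E\ni B$, the component of $z_m$ in $E^\perp$ is standard Gaussian and independent of its component in $E$.

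The *stability* of example $m$ is $z_m\cdot J$. A vector $J\ne0$ is *consistent* if all stabilities are nonnegative. Its *margin* is $\min_m z_m\cdot J/|J|$, and $\kappa_{\max}$ is the largest margin of any vector.

### 2.2 Assumptions

A *$p$-pass learner with memory $S$* has a state in $\{0,1\}^S$ and reads the examples in the order $1,\dots,n$, repeated $p$ times. Each new state is an arbitrary measurable function of the old state, the current example, the time and an independent random seed. The seed does not count as memory. The output is a unit vector $w$ determined by the last state and the seed.

Throughout, $N\to\infty$ and $n\le\alpha N$ for a fixed $\alpha$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 and 5.1 they depend only on $\alpha$ and on the exponent $\theta$ introduced below.

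### 2.3 Conventional on-line learning algorithms

The rule studied in [1] is

$$J\leftarrow J+\Theta(\kappa-z_m\cdot J)\,z_m, \tag{1}$$

where $\Theta$ is the unit step function. It gives perceptron learning for $\kappa=0$ and Hebbian learning for $\kappa=\infty$.

The off-line benchmark is Gardner's formula [2], proved in [11, 12]. Let $\lambda=1/2$, $\bar\kappa\ge0$ and $n=\lfloor\alpha N\rfloor$, and let $g$ be a standard Gaussian. Then $\kappa_{\max}\ge\bar\kappa$ with high probability whenever

$$\alpha<1/\mathbb E(\bar\kappa-g)_+^2. \tag{2}$$

In particular, a positive constant margin is available for every $\alpha<2$. For $\lambda=0$, one is available for every $\alpha$, as we check in Appendix A.

## 3 FORMULATION

### 3.1 Learning equation

We replace the unit step in (1) by a step that just reaches the margin:

$$J\leftarrow J+f_m\frac{z_m}{|z_m|^2},\qquad f_m=(\kappa-z_m\cdot J)_+ . \tag{3}$$

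The initial vector is $J=0$. This is the classical relaxation step [13], also known as the passive-aggressive update [14]. It projects $J$ onto the half-space $\{z_m\cdot J\ge\kappa\}$. The margin $\kappa$ will be a deterministic, nonincreasing function of time. In Theorem 2 we also project $J$ onto the unit ball after each of a constant number of initial passes.

Projections do not increase distances, so rounding errors only add up. In our runs $J$ stays bounded and there are fewer than $N^2$ steps. Rounding each weight to a multiple of $N^{-6}$ after each step then changes every stability by at most $N^{-2}$. Thus (3) can be run with $O(N\log N)$ bits, and we ignore rounding from now on.

### 3.2 Inequalities for the learning dynamics

Let $T_{mk}=z_m\cdot z_k$ for $k<m$, and $T_{mk}=0$ otherwise. For a given pass, put $\tilde f_k=f_k/|z_k|^2$. During this pass, the stability of example $m$ changes by $(T\tilde f)_m$ before its visit. After its visit it changes by the *crosstalk*

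$$\chi_m=(T^{\top}\tilde f)_m .$$

Fix $\theta\in(0,1/5]$.

**Lemma 1.** *With high probability, $|z_m|^2=(1+o(1))N$ uniformly in $m$, and for every $s\ge1$, every submatrix of $T$ with at most $s$ rows and $s$ columns has operator norm at most*

$$CN(s/N)^{(1-\theta)/2}.$$

*In particular, $\|T\|\le CN$ and $\|Z\|^2\le AN$ for a constant $A$.*

The proof is in Appendix A. The next lemma is deterministic.

**Lemma 2.** *Let consecutive steps (3), with margins $\kappa_k$, lead from $J$ to $J'$. Put $r_k=(\kappa_k-z_k\cdot J)_+$, evaluated at the initial vector. Then*

$$|J'-J|^2\le\sum_k\frac{r_k^2}{|z_k|^2},\qquad \sum_k\frac{f_k^2}{|z_k|^2}\le4\sum_k\frac{r_k^2}{|z_k|^2}.$$

*Proof.* Let $W$ be the displacement before step $k$. If $f_k>0$, then $z_k\cdot W\le r_k-f_k$. Hence this step increases $|W|^2$ by at most $(2f_kr_k-f_k^2)/|z_k|^2$, and

$$0\le|J'-J|^2\le\sum_k(2f_kr_k-f_k^2)/|z_k|^2 .$$

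Now use $2fr-f^2\le r^2$ and $2fr-f^2\le2r^2-f^2/2$. ∎

We treat the crosstalk by the cavity, or leave-one-out, method [15]. Let $J^{[m]}$ be the trajectory that uses the same schedule but always skips example $m$. It is independent of $x_m$.

In each pass, consider two vectors: the value of $J^{[m]}$ at position $m$, and its displacement $a_m$ from there to position $n$. Let $G_{m,i}$ be the largest ratio $|x_m\cdot a|/|a|$ over the $2i$ such vectors $a$ of the first $i$ passes, with $0/0=0$. By independence,

$$\Pr(G_{m,i}>t)\le2i\,e^{-t^2/2}. \tag{4}$$

**Lemma 3.** *Assume the conclusions of Lemma 1, and put $\Delta=J-J^{[m]}$.*

*(a) The length $|\Delta|$ can increase only at a visit to example $m$, and then by at most $(\kappa+|z_m\cdot J^{[m]}|)/|z_m|$.*

*(b) Suppose that each of the two trajectories corrects at most $s$ examples in pass $i$, where $s\ge1$. With $\Delta$ evaluated just after the visit to $m$,*

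$$|\chi_m|\le G_{m,i}\,|a_m|+C\sqrt N\,|\Delta|\,(s/N)^{(1-\theta)/2}. \tag{5}$$

*Proof.* Projections onto closed convex sets are firmly nonexpansive. So a step taken by both trajectories changes $\Delta$ to a vector $\Delta'$ with

$$|\Delta'|^2+|\Delta'-\Delta|^2\le|\Delta|^2 . \tag{6}$$

At a visit to $m$, compare both trajectories with the projection of $J^{[m]}$. This gives (a).

For (b), write

$$\chi_m=z_m\cdot a_m+\sum_{k>m}T_{km}\big(\tilde f_k-\tilde f^{[m]}_k\big).$$

The vector of differences in this sum has at most $2s$ nonzero entries. Summing (6) shows that its squared norm is at most $2|\Delta|^2/N$. Apply Lemma 1. ∎

## 4 Results

Define

$$n_p=\frac{N\log^{(p+1)}N}{2\log^{(p)}N}.$$

Both theorems hold in the model of Section 2, for every $\lambda\in[0,1/2]$.

**Theorem 1 (capacity).** *Fix an integer $p\ge1$ and $\eta\in(0,1)$.*

*(a) Fix $\underline\kappa\ge0$, and let $n\le(1-\eta)n_p$. There is a margin schedule for which $p$ passes of (3) give a vector of margin larger than $\underline\kappa$ with high probability.*

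*(b) Fix $\delta,\alpha>0$, and let $(1+\eta)n_p\le n\le\alpha N$ and $S\le N^{2-\delta}$. For every $p$-pass learner with memory $S$, the probability of a consistent output tends to zero.*

The first two capacities are thus

$$n_1=\frac{N\log\log N}{2\log N},\qquad n_2=\frac{N\log\log\log N}{2\log\log N}.$$

To leading order they do not depend on the required margin or on the label noise.

**Theorem 2 (learning time).** *Fix $\alpha>0$, and let $n=\lfloor\alpha N\rfloor$.*

*(a) Fix $0\le\underline\kappa<\bar\kappa$ and $q>0$. There are a constant $C$ and a margin schedule, with the initial rescalings of Section 3.1, such that after $\log^*N+C$ passes of (3),*

$$\Pr\big(\kappa_{\max}\ge\bar\kappa\ \text{ and }J\text{ fails to have margin}>\underline\kappa\big)\le q+o(1).$$

*(b) There is a constant $C=C(\alpha)$ with the following property. Let $S\ge N$, $K=N^2/S\to\infty$ and $p\le\log^*K-C$. For every $p$-pass learner with memory $S$, the probability of a consistent output tends to zero.*

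**Corollary.** *Let $n=\lfloor\alpha N\rfloor$, with $\lambda=0$ and any fixed $\alpha>0$, or with $\lambda=1/2$ and $0<\alpha<2$. Let $CN\log N\le S\le N^2/\log N$ for a large constant $C$. The least number of passes that gives a consistent output with probability at least $0.99$ is $\log^*N+O(1)$.*

*Proof.* Section 2.3 provides a constant $\bar\kappa>0$ for Theorem 2(a). In Theorem 2(b) we have $K\ge\log N$, so $\log^*K\ge\log^*N-1$. ∎

By (2), Theorem 2(a) reaches every point strictly below Gardner's capacity curve for nonnegative margins.

The theorem also bears on generalization. Let $w^*$ be the unit vector of maximal margin, with $\kappa_{\max}>0$. A unit vector $w$ of margin at least $(1-\varepsilon)\kappa_{\max}$ satisfies $|w+w^*|\ge2-\varepsilon$, and hence $|w-w^*|\le2\sqrt\varepsilon$. Such a student has the generalization error of the support vector machine up to $O(\sqrt\varepsilon)$.

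## 5 Margin control

### 5.1 Lowering the margin from pass to pass

Suppose that a constant number $p_0$ of passes has been made. Fix $\kappa_\infty>0$ and $\gamma\in(0,1]$, and put $\gamma_i=4^{-i}\gamma$. The $i$-th further pass, called *annealing pass $i$*, uses the margin $\kappa_\infty+2\gamma_i$. Define $e_i\ge0$ by

$$e_i^2=\frac1N\sum_m(\kappa_\infty+\gamma_i-z_m\cdot J)_+^2,$$

where $J$ is the vector after annealing pass $i$, or before the first one if $i=0$. Once $e_i=0$, no further correction occurs.

Let $\Lambda\in[1,\log N]$ bound all the margins used. We call the sample *regular* if, during the passes considered,

- the conclusions of Lemma 1 hold;
- every $G_{m,i}$ is at most $2\sqrt{\log N}$;
- every $J^{[m]}$ has length at most $\Lambda$.

We never use more than $\log N$ passes. By (4), the first two conditions then hold with high probability.

**Lemma 4.** *Let the sample be regular, and let $e_{i-1}\le\varepsilon$ with $N^{-1/4}\le\varepsilon\le1$. In annealing pass $i$, the vector $J$ moves by at most $2\varepsilon$, and*

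$$e_i\le C\varepsilon\,(\varepsilon/\gamma_i)^{1-\theta}, \tag{7}$$

$$|\chi_m|\le C\Lambda(p_0+i)(1+G_{m,p_0+i})(\varepsilon/\gamma_i)^{1-\theta}\quad\text{for all }m. \tag{8}$$

*Proof.* The bound on the movement follows from Lemma 2. Lemma 3(a) gives

$$|J-J^{[m]}|\le2\Lambda(p_0+i)(1+G_{m,p_0+i})/\sqrt N=o(\varepsilon). \tag{9}$$

So every trajectory $J^{[m]}$ starts the pass with its own value of $e_{i-1}$ at most $2\varepsilon$. By Lemma 2, every trajectory has $\|\tilde f\|\le C\varepsilon/\sqrt N$, and $|a_m|\le C\varepsilon$. It follows that $\|T\tilde f\|$ and $\|T^\top\tilde f\|$ are at most $C\varepsilon\sqrt N$.

The quantity $e_{i-1}$ refers to the level $\kappa_\infty+4\gamma_i$. Example $k$ can be corrected only if it starts more than $\gamma_i$ below this level, or if $|(T\tilde f)_k|>\gamma_i$. Each trajectory therefore corrects at most $s=CN\varepsilon^2/\gamma_i^2$ examples. Substituting this and (9) into (5) gives (8).

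At the end of the pass,

$$(\kappa_\infty+\gamma_i-z_m\cdot J)_+\le(|\chi_m|-\gamma_i)_+ . \tag{10}$$

At most $s$ entries of $\chi=T^\top\tilde f$ exceed $\gamma_i$ in absolute value, and $\tilde f$ has at most $s$ nonzero entries. Lemma 1 for the corresponding submatrix gives (7). ∎

The estimate (8) shows that each pass gains an exponential. Put $F(X)=\exp(X^{2-5\theta})$, and note that $F(X)\ge e^X$ for $X\ge1$.

**Lemma 5.** *There is a constant $X_*$ with the following property. Fix $i_0\ge0$, and let $X_*\le X\le N^{1/4}$ satisfy*

$$\Lambda(p_0+i_0+1)\,\gamma_{i_0+1}^{-2}\le X^{\theta/2}. \tag{11}$$

*Let $l\ge1$ be the least integer for which the $l$-th iterate of $F$ at $X$ is at least $N$. Outside an event of probability at most $2e^{-X}$, regularity and $e_{i_0}\le1/X$ imply that $e_{i_0+l}=0$, and that $J$ moves by at most $6/X$ in these $l$ passes.*

*Proof.* Put $X_0=X$ and $X_{j+1}=\min\{F(X_j),N^{1/4}\}$. We have $l\le\log^*N$. From one pass to the next, the left side of (11) grows by a factor at most $32$, so it remains $N^{o(1)}$. Hence (11) continues to hold with $(i_0+j,X_j)$ in place of $(i_0,X)$, for $j<l$.

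Let $i=i_0+j+1$, and suppose that $e_{i-1}\le1/X_j$. We may assume that the constant in (8) is at most $X_*^{\theta/2}$. Then

$$|\chi_m|\le\gamma_iX_j^{-(1-2\theta)}(1+G_{m,p_0+i}),$$

and (10) gives

$$e_i^2\le\frac1N\sum_m\big(1+G_{m,p_0+i}-X_j^{1-2\theta}\big)_+^2 . \tag{12}$$

By (4), the right side has expectation at most $CX_j\exp(-X_j^{2-4\theta}/4)\le F(X_j)^{-3}$. By Markov's inequality, $e_i\le1/F(X_j)\le1/X_{j+1}$ outside an event of probability at most $1/F(X_j)$.

Continue until $F(X_j)\ge N$, which happens for some $j\le l-1$. At that point

$$X_j^{1-2\theta}\ge X_j^{\theta/2}\sqrt{\log N}>1+2\sqrt{\log N},$$

so the right side of (12) vanishes by regularity. The failure probabilities sum to at most $2e^{-X}$. The movements $2/X_j$ sum to at most $6/X$. ∎

### 5.2 Proof of Theorem 1(a)

Put $L=\log^{(p)}N$, $L'=(1+\eta)L$ and $\theta=\eta^2/20$. In the first pass, example $m$ receives the margin

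$$\kappa_m=\sqrt{2L'}\,\exp(-L'm/N). \tag{13}$$

This choice keeps each margin a fixed number of standard deviations above the noise still to come. Indeed, for $0\le m\le n$,

$$\frac1N\sum_{k>m}\kappa_k^2\le\frac{\kappa_m^2}{2L'},\qquad \kappa_m\ge L^{\eta^2/2}. \tag{14}$$

The second inequality uses $n\le(1-\eta)N\log L/(2L)$.

Assume the conclusions of Lemma 1. By Lemma 2, every trajectory has length at most $1+o(1)$ during the first pass, and $\|\tilde f\|\le C/\sqrt N$. We also have $(n/N)^{(1-\theta)/2}\le L^{\theta-1/2}$, so $\|T\|\le CNL^{\theta-1/2}$.

Let $J_{m-1}$ be the vector before the visit to $m$. It is common to the trajectories $J$ and $J^{[m]}$. For $k>m$ we have $z_k\cdot J_{m-1}=\sum_{j<m}T_{kj}\tilde f_j$, and therefore

$$\sum_{k>m}(z_k\cdot J_{m-1})^2\le CNL^{2\theta-1}.$$

Apply Lemma 2 to the rest of the pass of $J^{[m]}$. With (14), this gives

$$|a_m|\le(1+o(1))\frac{\kappa_m}{\sqrt{2L'}}+CL^{\theta-1/2}=(1+o(1))\frac{\kappa_m}{\sqrt{2L'}} .$$

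Lemma 3(a) gives $|\Delta|\le(\kappa_m+2G_{m,1})/|z_m|$. Hence (5), with $s=n$, yields uniformly in $m$

$$|\chi_m|\le\kappa_m\left[(1+o(1))\frac{G_{m,1}}{\sqrt{2L'}}+o(1)\right]. \tag{15}$$

Put $\bar G=\sqrt{(2+\eta)L}$. If $G_{m,1}\le\bar G$, example $m$ ends the pass with stability at least $c\kappa_m$, which tends to infinity. By (4),

$$\Pr(G_{m,1}>\bar G)\le2e^{-(1+\eta/2)L}.$$

For $p=1$ this probability is $o(1/N)$, and the proof is complete.

For $p\ge2$, continue with annealing passes, taking $p_0=1$, $\gamma=1$ and $\kappa_\infty=2\underline\kappa+1$. By Lemma 2, each such pass multiplies $1+|J^{[m]}|$ by at most a constant. So the sample is regular with high probability for $\Lambda=\sqrt{2L'}$.

If $G_{m,1}>\bar G$, then (15) gives $|\chi_m|\le2G_{m,1}$. Thus

$$e_0^2\le\frac4N\sum_mG_{m,1}^2\,\mathbf 1\{G_{m,1}>\bar G\}.$$

The right side has expectation at most $CLe^{-(1+\eta/2)L}$. With high probability, therefore, $e_0\le1/X$, where $X=e^{(1+\eta/4)L/2}$.

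This $X$ is at most $N^{1/4}$ and satisfies (11) with $i_0=0$. Since $(1+\eta/4)(1-5\theta/2)\ge1$,

$$F(X)\ge\exp(e^L)=\log^{(p-2)}N .$$

Lemma 5 applies with $l\le p-1$. After $p$ passes in all, every stability is at least $2\underline\kappa+1$, and $|J|\le1+o(1)$. ∎

### 5.3 Proof of Theorem 2(a)

Work on the event that some unit vector $J^*$ has margin at least $\bar\kappa$. Take $\theta=1/5$, $\kappa_\infty=(\underline\kappa+\bar\kappa)/2$ and $\gamma=\min\{1,\bar\kappa-\kappa_\infty\}$. The first $p_0$ passes use the margin $\bar\kappa$, and each ends with a projection onto the unit ball. Annealing passes follow.

Every step of every trajectory projects onto a convex set containing $J^*$. It therefore reduces the squared distance to $J^*$ by at least its own squared length. This distance is initially $1$, so all trajectories have length at most $2$. We take $\Lambda=\max\{2,\bar\kappa\}$.

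*The initial passes.* Let $\Phi$ be the map performed by one initial pass, and put $J^i=\Phi^i(0)$. Let $\mathcal E_i$ be the sum of the squared step lengths in the $i$-th application of $\Phi$. Then $\sum_i\mathcal E_i\le1$, and $\|Z\|^2\le AN$ gives $|J^i-J^{i-1}|\le C\sqrt{\mathcal E_i}$.

Since $\Phi$ is nonexpansive, the distances $|J^i-J^{i-1}|$ are nonincreasing. Hence $|J^{p_0+1}-J^{p_0}|\le C/\sqrt{p_0}$, and

$$\mathcal E_{p_0+1}\le|J^{p_0}-J^*|^2-|J^{p_0+1}-J^*|^2\le C/\sqrt{p_0}.$$

Let $f$ denote the corrections that one more application of $\Phi$ would make. Then

$$(\bar\kappa-z_m\cdot J^{p_0})_+\le f_m+|(T\tilde f)_m| .$$

Consequently, $e_0\le C\sqrt{\mathcal E_{p_0+1}}\le Cp_0^{-1/4}$.

*The annealing passes.* Put $M=32^{10}$. Choose $\varepsilon_0\in(0,1)$ so small that

$$C(4\varepsilon_0/\gamma)^{4/5}\le1/M,\qquad \kappa_\infty/(1+10\varepsilon_0)>\underline\kappa,$$

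where $C$ is the constant in (7). Then choose $p_0$ so that $e_0\le\varepsilon_0$. By induction, (7) gives $e_i\le\varepsilon_0M^{-i}$ for every fixed $i$.

Let $X=M^{i_0}/\varepsilon_0$. Then $X^{\theta/2}\ge32^{i_0}$, while the left side of (11) is $O(i_0\,16^{i_0})$. For a large constant $i_0$, condition (11) holds, $X\ge X_*$ and $2e^{-X}\le q$.

By Lemma 5, at most $\log^*N$ further passes bring every stability above $\kappa_\infty$, except with probability $q+o(1)$. The total movement during annealing is at most $4\varepsilon_0+6/X\le10\varepsilon_0$. Thus $|J|\le1+10\varepsilon_0$, and the margin exceeds $\underline\kappa$. ∎

## 6 Limits of on-line learning

### 6.1 Description of the memory by subspaces

We first note that the output cannot be very close to the teacher. Put $s_0=2^{-\alpha-2}$. Given the inputs and the seed, $w$ is one of at most $2^n$ vectors, and this list does not depend on $B$. A fixed unit vector lies within $2s_0$ of the line $\mathbb RB$ with probability at most $(2s_0)^{N-1}$. By a union bound, with high probability

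$$\operatorname{dist}(w,\mathbb RB)\ge2s_0 . \tag{16}$$

From now on we fix $B$ and the seed. We show, uniformly in both, that $w$ is unlikely to be consistent and to satisfy (16). Lemma 1 remains valid under this conditioning, because it does not depend on the labels.

Divide the examples into $k$ consecutive blocks. Block $j$ has size $b_j=\beta_jN$ and matrix $Z_j$. *Turn* $(i,j)$ is the reading of block $j$ in pass $i$, and turns are ordered by time. Fix $\eta\in(0,1/2]$, and give each turn a deterministic threshold $\tau\ge0$, equal to zero unless specified.

Consider a turn of block $j$, a subspace $E\ni B$ and a vector $u$ with $\sigma=\operatorname{dist}(u,E)>0$.

- Example $m$ is *weak* for $u$ if $z_m\cdot\Pi_Eu\le\tau\sigma$.
- The vector $u$ is *secure* if fewer than $\eta b_j$ examples of the block are weak.
- The vector $u$ is *exceptional* if it is not secure, and yet at most $\eta b_jH(\tau+1)/2$ examples of the block have $z_m\cdot u\le-\sigma$.

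Vectors in $E$ are never exceptional. A secure vector satisfies

$$\|Z_j\Pi_Eu\|^2\ge(1-\eta)\,b_j\tau^2\sigma^2 . \tag{17}$$

Suppose that $w$ is consistent and $\|Z\|^2\le AN$. Then at most $AN|u-w|^2/\sigma^2$ examples have $z_m\cdot u\le-\sigma$. So a vector $u$ that is not exceptional must be secure, provided that

$$\eta\beta_jH(\tau+1)\,\sigma^2\ge2A\,|u-w|^2 . \tag{18}$$

The next lemma associates a small subspace with the learner's memory. Outside this subspace, a block behaves like fresh Gaussian noise until it is read again.

**Lemma 6.** *Let $S\ge N$ and $K=N^2/S\to\infty$. Assume that $p,k\le\log K$, that all $\beta_j\ge1/\log K$, and that all thresholds are at most $\frac12\sqrt{\log K}$. There are increasing random subspaces $E_t\ni B$, indexed by the turns, and finite subsets $\mathcal N_t$ of their unit balls. Each $E_t$ is determined by the blocks read up to turn $t$. With high probability:*

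*(a) $\dim E_t\le NK^{-2/3}$, and $\mathcal N_t$ is a $(1/K)$-net of the unit ball of $E_t$, for all $t$;*

*(b) at every turn $t$ of the last pass, $w$ is not exceptional relative to $E_t$;*

*(c) whenever $t=(i,j)$ with $i<p$, and $t<t'<(i+1,j)$, no vector of $\mathcal N_{t'}$ is exceptional at turn $t$ relative to $E_t$.*

The proof is in Appendix B. The exact constant for a single pass requires control of much rarer errors. It is supplied by the following lemma, proved in Appendix C.

**Lemma 7.** *Let $p=1$ and $S\le N^{2-\delta}$, with $0<\delta<1$. Put $L=\log N$, $v=\sqrt{\log L}/L$ and $\tau=\sqrt{2(1-\eta)L}$, and let $L^{-2}\le\beta_j\le3L^{-2}$. There are random subspaces $\mathbb RB=E_0\subset E_1\subset\dots\subset E_k$, of dimension at most $1+N^{1-\delta/2}$, such that:*

*(a) given the first $j-1$ blocks, $E_{j-1}$ takes at most $\exp(N^{1-\delta/3})$ values;*

*(b) with high probability, if $w$ is consistent, then it is secure at turn $(1,j)$ relative to $E_j$ for every $j$ with $\operatorname{dist}(w,E_j)^2\ge v$.*

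In the setting of Lemma 6 we also write $E_j=E_{(1,j)}$ and $E_0=\mathbb RB$. A block that has not yet been read cannot be fitted within these subspaces.

**Lemma 8.** *In the setting of either lemma, the following hold with high probability for all $j$, with a constant $c_0=c_0(\alpha)>0$. First,*

$$\|Z_j\Pi_{E_{j-1}}\|\le2\sqrt{b_j}. \tag{19}$$

*Second, every $u\in E_{j-1}$ with $|u|\le1$ and $\operatorname{dist}(u,\mathbb RB)\ge s_0$ satisfies*

$$\sum_{m\in\text{block }j}(-z_m\cdot u)_+^2\ge c_0b_j . \tag{20}$$

*Proof.* Consider a fixed subspace $E\ni B$ of dimension $o(b_j)$. Up to the signs of its rows, $Z_j$ restricted to $E$ is a standard Gaussian matrix. So (19) fails with probability at most $e^{-cb_j}$ [16].

For a fixed admissible $u$, we have $z_m\cdot u\le-s_0$ with probability at least

$$q_0=\Pr(|z_m\cdot B|\le s_0)\,H(2)>0 .$$

By Chernoff's bound, $\|(-Z_ju)_+\|\ge s_0\sqrt{q_0b_j/2}$ except with probability $e^{-q_0b_j/8}$. Apply this on a net of the admissible vectors with mesh $s_0\sqrt{q_0/2}/4$. The net has $e^{o(b_j)}$ points, and (19) extends the bound to all admissible $u$, with a loss of a factor $2$.

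Given the earlier blocks, $E_{j-1}$ takes only $e^{o(b_j)}$ values, and block $j$ is independent of those blocks. A union bound finishes the proof. ∎

### 6.2 Each pass gains at most one exponential

In the setting of Lemma 6, consider the turns $t_i=(p+1-i,i)$, which go backward in time by almost one pass at each step. For a small constant $c_1=c_1(\alpha,\eta)$, define

$$X_0=K,\qquad X_i=c_1\sqrt{\beta_i\log X_{i-1}} . \tag{21}$$

Give turn $t_i$ the threshold $\frac12\sqrt{\log X_{i-1}}$.

**Lemma 9.** *Let $i\le\min\{p,k\}$, and suppose that $X_0,\dots,X_{i-1}$ exceed a sufficiently large constant. Assume the conclusions of Lemmas 1 and 6. If $w$ is consistent, there is $u_i\in\mathcal N_{t_i}$ with $|u_i-w|\le1/X_i$.*

*Proof.* The sequence $X_0,\dots,X_{i-1}$ is decreasing, so the thresholds are admissible. Put $u_0=w$ and argue by induction. Write $X=X_{i-1}$ and $\sigma=\operatorname{dist}(u_{i-1},E_{t_i})$.

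The vector $u_{i-1}$ is not exceptional at turn $t_i$. This follows from Lemma 6(b) for $i=1$, and from Lemma 6(c) with $t'=t_{i-1}$ otherwise. Also, $H(\tau+1)\ge X^{-1/5}$.

If (18) fails, then $\sigma^2\le CX^{-9/5}/\beta_i$. If (18) holds and $\sigma>0$, then $u_{i-1}$ is secure, and (17) with $\|Z_j\|^2\le AN$ gives $\sigma^2\le C/(\beta_i\log X)$. The last bound therefore holds in every case.

Let $u_i$ be a net point within $1/K$ of $\Pi_{E_{t_i}}u_{i-1}$. Then

$$|u_i-w|\le\frac1K+\sigma+\frac1X\le\frac{C}{\sqrt{\beta_i\log X}} .$$

Take $c_1\le1/C$. ∎

### 6.3 Proof of Theorem 1(b)

We may assume that $\delta<1$ and $S=\lfloor N^{2-\delta}\rfloor$. Let $n\ge n_p$. It suffices to show, for each $\eta<1/6$, that outside an event of vanishing probability, consistency and (16) force $n\le(1+3\eta)n_p$.

Put $L=\log^{(p)}N$, $v=\sqrt{\log L}/L$ and $\tau=\sqrt{2(1-\eta)L}$. Use blocks with $L^{-2}\le\beta_j\le3L^{-2}$, and give the turns $(1,j)$ with $j\ge p$ the threshold $\tau$. For a vector $u$, write $V_j=\operatorname{dist}(u,E_j)^2$.

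We claim that there is a vector $u$ with $|u|\le1$ and $|u-w|\le\sqrt v$ such that

$$u\text{ is secure at turn }(1,j)\text{ whenever }j\ge p\text{ and }V_j\ge v . \tag{22}$$

For $p=1$, take $u=w$ and use Lemma 7.

For $p\ge2$, Lemma 6 applies. Since $\log(1/\beta_i)=O(\log L)$, the recursion (21) gives

$$\log X_i=(1/2+o(1))\log^{(i+1)}N,\qquad1\le i\le p-1 .$$

Lemma 9 yields $u=u_{p-1}\in\mathcal N_{(2,p-1)}$ with $|u-w|^2\le e^{-(1-o(1))L}$. By Lemma 6(c), this vector is not exceptional at any turn $(1,j)$ with $j\ge p$. Moreover,

$$\eta\beta_jH(\tau+1)\,v=e^{-(1-\eta+o(1))L},$$

so (18) holds when $V_j\ge v$. This proves the claim.

We now count the examples. Let $j_0$ be the first $j\ge p$ with $V_j<v$, or $k+1$ if there is none.

*Blocks $p\le j<j_0$.* Lemma 1 gives $\|Z_j\|^2\le(1+o(1))N$, and

$$|(\Pi_{E_j}-\Pi_{E_{j-1}})u|^2=V_{j-1}-V_j .$$

Combining this with (17), (19) and (22), we obtain

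$$\sqrt{(1+o(1))N(V_{j-1}-V_j)}\ \ge\ \sqrt{b_j}\,\Big(\tau\sqrt{(1-\eta)V_j}-2\Big).$$

Here $\tau^2V_j\ge\tau^2v\to\infty$, and $L\beta_j\to0$. Therefore

$$V_{j-1}\ge V_j\big[1+(1-o(1))(1-\eta)^2\,2L\beta_j\big]\ge V_j\exp\big((1-2\eta)\,2L\beta_j\big).$$

Multiply these inequalities and use $V_{p-1}\le1$ and $\log(1/v)\le\log L$. The result is

$$\sum_{p\le j<j_0}b_j\le\frac{N\log L}{(1-2\eta)\,2L}=\frac{n_p}{1-2\eta}.$$

*Blocks $j>j_0$.* The vector $u'=\Pi_{E_{j_0}}u$ is within $2\sqrt v$ of $w$. By (16), it is admissible in (20) for each of these blocks. Since $w$ is consistent,

$$c_0\sum_{j>j_0}b_j\le\|Z(u'-w)\|^2\le4ANv=o(n_p).$$

The at most $p$ remaining blocks contain $O(N/L^2)=o(n_p)$ examples. Hence

$$n\le\frac{n_p}{1-2\eta}+o(n_p)\le(1+3\eta)n_p .\qquad∎$$

### 6.4 Proof of Theorem 2(b)

Take $\eta=1/2$ and $k=p+1$. For $i\le p$, let $b_i=\lceil\alpha N2^{-(p-i)-3}\rceil$. The last block then contains at least $n/2$ examples. Since $p\le\log^*K$, the assumptions of Lemma 6 on $p$, $k$ and the block sizes hold.

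Let $h_0$ be a large constant depending on $\alpha$, and put $h_{l+1}=\exp(h_l^3)$. Then

$$h_l\ge2^lh_0,\qquad 4h_{l+1}^3\le\exp(4h_l^3).$$

The second inequality gives $\log^*h_p\le p+\log^*(4h_0^3)$. With $C=\log^*(4h_0^3)+1$, the hypothesis on $p$ therefore implies $X_0=K\ge h_p$.

If $X_{p-l-1}\ge h_{l+1}$, then (21) gives

$$X_{p-l}^2\ge c_1^2\,\alpha\,2^{-l-3}h_l^3\ge h_l^2 .$$

By induction, $X_i\ge h_0$ for all $i\le p$.

Suppose that $w$ is consistent and satisfies (16). Lemma 9 yields $u_p\in E_{(1,p)}$ with $|u_p|\le1$ and $|u_p-w|\le1/h_0\le s_0$. Apply (20) to the last block:

$$c_0\,n/2\le\|Z(u_p-w)\|^2\le AN/h_0^2 .$$

This is false when $h_0$ is large. ∎

## 7 CONCLUSIONS

We have determined the error-free capacity and the learning time of the simple perceptron under limited memory, for Gaussian inputs read in a fixed order. Two forms of margin control are enough to attain them. An exponential decrease within the first pass gives the optimal constant in the capacity. A small decrease between passes then shrinks the remaining error by one exponential per pass, and we have shown that this cannot be improved.

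Our rule makes a full correction at each step. We have not shown that the unit-step rule (1) attains the same limits. The additive constant in the learning time, the effect of reshuffling between passes, and non-Gaussian inputs also remain to be studied.

## Appendix A. Estimates for the input matrix

**Proof of Lemma 1.** The estimate for $|z_m|^2$ is the standard chi-square bound. Changing the signs of the $z_m$ does not change the norms of submatrices of $T$, so we may replace $z_m$ by $x_m$.

Fix unit vectors $a,b\in\mathbb R^n$. Then $a^\top Tb$ is a sum of $N$ independent Gaussian quadratic forms, one for each input coordinate. Their common matrix $(a_mb_k\mathbf 1\{k<m\})$ has zero diagonal and Frobenius norm at most $1$. The Hanson–Wright inequality [16] gives

$$\Pr\big(|a^\top Tb|>C(\sqrt{Nt}+t)\big)\le2e^{-t}.$$

For an integer $s\le n$, take a union bound over the pairs of supports of size $s$ and over $(1/4)$-nets of their unit spheres. There are at most $(9en/s)^{2s}$ pairs of vectors. For $t=C's^{1-\theta}N^\theta$ with $C'$ large, this number is at most $e^{t/2}$.

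Since $N^\theta\le t\le CN$, the failure probabilities sum to $o(1)$ over $s$, and $\sqrt{Nt}+t\le CN(s/N)^{(1-\theta)/2}$. The norm of a submatrix is at most twice the maximum over the nets. Finally, $ZZ^\top=\operatorname{diag}(|z_m|^2)+T+T^\top$. ∎

**A positive margin for $\lambda=0$.** By the minimax theorem, it suffices to bound $|Z^\top\mu|$ below by a positive constant for all probability vectors $\mu$.

By Lemma 1, there is a constant $\phi>0$ such that $|Z^\top a|\ge\sqrt N|a|/2$ whenever $a$ has at most $2\phi N$ nonzero entries. Choose $\xi>0$ so that, with high probability, the set $U_0=\{m:z_m\cdot B<\xi\}$ has at most $\phi N$ elements. Let $t$ be the mass of $\mu$ outside $U_0$. Since every $z_m\cdot B$ is nonnegative, $|Z^\top\mu|\ge\xi t$.

Let $U$ consist of $U_0$ and the other indices with $\mu_m>t/(\phi N)$. Then $|U|\le2\phi N$. The part of $\mu$ on $U$ has norm at least $(1-t)/\sqrt{2\phi N}$, and the rest has norm at most $t/\sqrt{\phi N}$. Therefore

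$$|Z^\top\mu|\ge\frac{1-t}{2\sqrt{2\phi}}-t\sqrt{A/\phi}.$$

For every $t$, one of the two lower bounds exceeds a positive constant. ∎

## Appendix B. Derivation of Lemma 6

We enlarge the learner's record by announcing the directions in which a block is atypical. The idea is related to presampling [17] and to density-restoring partitions in communication complexity [18].

Put $D=NK^{-1/4}$ and $Q=\lfloor e^{D/2}\rfloor$. Since $K\le N$, we have $D\ge N^{3/4}$.

Fix $E\ni B$ and $u$, and condition on $Z_j\Pi_E$. Each weak example has $z_m\cdot u\le-\sigma$ with probability at least $H(\tau+1)$, independently of the others. By Chernoff's bound and the assumptions of the lemma,

$$\Pr(u\text{ is exceptional}\mid Z_j\Pi_E)\le e^{-\eta b_jH(\tau+1)/8}\le e^{-D}. \tag{23}$$

This event is determined by the restriction of $Z_j$ to $E+\mathbb Ru$.

*Construction.* Start with an empty record and $E=\mathbb RB$. At each turn, the block being read first appends the learner's resulting state to the record. It then performs rounds of the following kind.

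Given the current record $h$, form a list of vectors. As long as some $u$ satisfies

$$\Pr(u\text{ is exceptional and no listed vector is}\mid h)>1/Q,$$

add such a $u$ to the list. The events involved are disjoint, so the list has fewer than $Q$ members. Fix one such list for every $h$.

If a listed vector is exceptional, the block appends the index of the first such vector, that vector is adjoined to $E$, and a new round begins. Otherwise the block appends $0$, and the turn ends. Let $E_t$ be the subspace at the end of turn $t$. A nonzero index increases the dimension, so a turn has at most $N$ rounds.

Each entry of the record is a function of the earlier record and of one block. The event that a given record occurs is thus an intersection of events concerning single blocks. Hence the blocks are independent given the record. Also, $E_t$ depends only on the blocks read so far.

*The dimension.* Fix all blocks except block $j$. The record is then determined by the entries of block $j$. Up to its $r$-th nonzero index, these entries comprise at most $p$ states and $r+p$ indices. So there are at most $2^{pS}Q^{r+p}$ possible records ending at that index.

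Each such record specifies $r$ vectors that must be exceptional. Each vector is tested relative to a subspace containing all the earlier subspaces and vectors. By successive conditioning in (23), the record has probability at most $e^{-rD}$. Block $j$ therefore appends $r$ nonzero indices with probability at most

$$\exp\big(pS-(r-p)D/2\big).$$

For $r=\lceil p+2+2pS/D\rceil$, this is at most $e^{-D}$. With high probability, all dimensions are then at most

$$k\,(p+3+2pNK^{-3/4})\le NK^{-2/3}=:d .$$

If $\dim E_t\le d$, let $\mathcal N_t$ be a $(1/K)$-net of its unit ball with at most $(3K)^d$ points, chosen as a function of the record. Otherwise let $\mathcal N_t$ be empty. This proves (a).

*Exceptional vectors.* Fix a turn $t$ of block $j$. Let $\mathcal U$ be $\{w\}$ if $t$ is in the last pass. Otherwise let $\mathcal U$ be the union of the sets $\mathcal N_{t'}$ in (c). In both cases,

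$$|\mathcal U|\le R:=k(3K)^d=e^{o(D)}.$$

Let $h$ be a record at which a round of turn $t$ begins, and let $h0$ be $h$ followed by $0$. Given $h0$, the set $\mathcal U$ is a function of the other blocks, so it is independent of block $j$. By the construction of the list, every fixed $u$ satisfies

$$\Pr(h0\text{ occurs and }u\text{ is exceptional})\le\Pr(h)/Q .$$

Therefore

$$\Pr(h0\text{ occurs and some }u\in\mathcal U\text{ is exceptional})\le R\Pr(h)/Q .$$

The sum of $\Pr(h)$ over these records is the expected number of rounds of the turn, which is at most $N$. Summing over all turns gives a failure probability at most $pkNR/Q=o(1)$. This proves (b) and (c). ∎

## Appendix C. Derivation of Lemma 7

With a single pass, the output is independent of the past blocks given the memory state. We can therefore announce directions of $w$ itself. Put

$$\rho=N^{-1/2+\delta/4},\qquad a_0=\frac{\eta}{2L^3},\qquad H_0=H(\tau+1)=N^{-1+\eta+o(1)},$$

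and note that $k\le\alpha L^2$.

*Construction.* Start with $E=\mathbb RB$. After each block, append the learner's state to the record and perform rounds as in Appendix B, with two changes. The candidates are unit vectors $e\perp E$, tested for the property $e\cdot w>\rho$. The list size $Q$ is now $N^3$. Let $E_j$ be the subspace at the end of turn $j$.

The adjoined vectors are orthonormal and $|w|=1$, so there are at most $\rho^{-2}=N^{1-\delta/2}$ of them in all. There are at most $\rho^{-2}+k\le N$ rounds, and hence at most $\exp(N^{1-\delta/3})$ sequences of indices. This proves the dimension bound and (a). The total number of records is at most $\exp(N^{2-\delta+o(1)})$.

Given the first $j$ states, $w$ is independent of block $j$. The indices up to turn $j$ are functions of these states and of $w$. So $w$ and block $j$ remain independent given the record at the end of turn $j$.

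Call a record $h0$ that ends a turn *typical* if $\Pr(h0\mid h)\ge N^{-2}$. Summing over rounds shows that all turns end typically except with probability $1/N$.

Fix a typical record ending turn $j$. Let $E$ be its subspace, let $\nu$ be the conditional law of $w$, and write $\sigma(w)=\operatorname{dist}(w,E)$. By construction,

$$\nu(e\cdot w>\rho)\le1/N\quad\text{for every unit vector }e\perp E . \tag{24}$$

*One example removes some mass.* Let $\mathcal W$ be a set with $\nu(\mathcal W)=a\ge a_0$ on which $\sigma(w)^2\ge v$. Let $g$ be standard Gaussian on $E^\perp$. We claim that

$$\Pr_g\Big(\nu\{w\in\mathcal W:\ g\cdot w<-\tau\sigma(w)\}<a_0H_0/4\Big)\le\exp\big(-v/(4\rho^2)\big). \tag{25}$$

The mass $\nu\{w\in\mathcal W:g\cdot w<-(\tau+1)\sigma(w)\}$ is at most $a$ and has mean $aH_0$. It is therefore at least $aH_0/2$ on a set $\mathcal A$ of Gaussian measure at least $H_0/2\ge1/N$.

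Let $g'$ be within $\sqrt v/\rho$ of some $g\in\mathcal A$. By (24), $(g'-g)\cdot w\le\sqrt v\le\sigma(w)$ on $\mathcal W$, outside a set of mass $1/N$. The mass in (25), evaluated at $g'$, is then at least $aH_0/2-1/N\ge a_0H_0/4$.

The Gaussian isoperimetric inequality [16] bounds the measure of the remaining $g'$ by

$$H\big(\sqrt v/\rho-\sqrt{2\log N}\big)\le\exp\big(-v/(4\rho^2)\big).$$

This proves (25).

*A whole block removes almost all insecure vectors.* Keep $\nu$ and $E$ fixed, and draw block $j$ from its original law, not conditioned on the record. Condition on $Z_j\Pi_E$, and reveal the components $\Pi_{E^\perp}z_m$ one at a time.

Let $\mathcal W_m$ be the set of $w$ such that $\sigma(w)^2\ge v$, example $m$ is weak for $w$, and all earlier examples of the block have nonnegative stability. This set is known before step $m$. Call the step *heavy* if $\nu(\mathcal W_m)\ge a_0$. Say that a heavy step *fails* if

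$$\nu\{w\in\mathcal W_m:\ z_m\cdot w<0\}<a_0H_0/4 .$$

By (25) and the definition of a weak example, each step fails with conditional probability at most $\exp(-v/(4\rho^2))$. The sets displayed above are disjoint for different $m$. Hence at most $4/(a_0H_0)\le\eta b_j/4$ heavy steps do not fail.

Let $\mathcal W^*$ be the set of $w$ that have $\sigma(w)^2\ge v$, are consistent with the whole block, and are not secure. Then

$$\sum_m\nu(\mathcal W_m\cap\mathcal W^*)\ge\eta b_j\,\nu(\mathcal W^*),$$

and each term is at most $\nu(\mathcal W^*)$. If $\nu(\mathcal W^*)\ge L^{-3}$, at least $\eta b_j/2$ steps are therefore heavy, and at least $\eta b_j/4$ fail. The probability of this is at most

$$2^{b_j}\exp\big(-\eta b_jv/(16\rho^2)\big)=\exp\big(-N^{2-\delta/2-o(1)}\big).$$

This bound survives a union over all typical records. So, except with probability $e^{-N}$, the record that actually ends turn $j$ is either not typical or has $\nu(\mathcal W^*)<L^{-3}$.

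Given that record, $w$ has law $\nu$ and is independent of block $j$. The probability that the record is typical and $w\in\mathcal W^*$ is thus at most $L^{-3}+e^{-N}$. Summing over the $k\le\alpha L^2$ turns proves (b). ∎
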